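# Toll Sensitivity of Fixed Demand Traffic Equilibria with BPR Costs Is Equivalent to PosSLP

Claude

*Autonomous unpublished manuscript*

The derivative of a regular traffic equilibrium solves a linearized equilibrium problem over the critical cone. We determine how hard it is to obtain this derivative with respect to tolls, for fixed demands and separable polynomial costs. For every fixed integer BPR exponent $p\ge2$, including the customary $p=4$, distinguishing a derivative equal to $0$ from one that is at most $-1$ is as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. This holds for acyclic networks with one origin–destination pair and seven fixed cost functions, under strict complementarity and positive definiteness. Conversely, a PosSLP oracle suffices to compare a directional derivative with a rational number in polynomial time. This upper bound needs no regularity. It allows any number of commodities and all nonconstant polynomial costs with nonnegative coefficients and positive free-flow times. We also construct networks with $9L+10$ links in which the derivative at a regular equilibrium jumps by at least $1$ at a toll of at most $2^{-2^L}$.

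## Introduction

We study the equilibrium link flow $v(\rho)$ defined by

$$-t(v)-\rho\in N_F(v), \tag{1}$$

where $F$ is the polyhedron of aggregated link flows, $N_F$ is its normal cone mapping, $t$ is the vector of link costs, and $\rho$ is a vector of tolls.

Patriksson and Rockafellar (2003) reduce the sensitivity analysis of such problems to an affine problem over the critical cone, and show that this cone can be read off from any disaggregated equilibrium. For separable affine costs with positive slopes, this gives a polynomial algorithm: one solves two convex quadratic programs exactly (Kozlov et al. 1979).

It is natural to seek the same conclusion for the Bureau of Public Roads (BPR) costs $\alpha+\beta v^p$, with $\alpha,\beta>0$, that are used in practice. Convex programming still yields any prescribed number of digits of the equilibrium in polynomial time, and the linearized problem is still a quadratic program.

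We show that, for fixed demands, this extension is possible if and only if PosSLP can be solved in polynomial time. PosSLP captures polynomial-time computation with exact, unit-cost rational arithmetic. It is not known to belong to NP, and the sum-of-square-roots problem reduces to it (Allender et al. 2009). The difficulty lies in identifying the critical cone. It is present with a single commodity and an error tolerance of $1/3$, and it does not increase when many commodities are aggregated.

Section 1 fixes the model and states the results that we quote. Section 2 develops the algorithm behind the upper bound. Section 3 constructs networks whose equilibria carry out arithmetic. The main results, Theorems 10–12, are in §4, together with a comparison with earlier work.

## 1. Parameterization and the Computational Problem

A network has a link set $\mathscr A$, in which parallel links are allowed, and a set of origin–destination (OD) pairs. Each pair is joined by a route and has a fixed positive rational demand. With $E$ the node–link incidence matrix and $d_k$ the demand vector of pair $k$,

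$$F=\Big\{v=\sum_k w_k \;\Big|\; Ew_k=d_k,\ w_k\ge0\Big\}.$$

Each cost $t_a(v_a)$ is a nonconstant polynomial with nonnegative rational coefficients and $t_a(0)>0$, given by its full list of coefficients. Problem (1) is then the optimality condition of a coercive, strictly convex program, so $v(\rho)$ exists and is unique. Throughout, $\|\cdot\|$ is the maximum norm.

At $v^*=v(\rho^*)$, the critical cone is $K=T_F(v^*)\cap(t(v^*)+\rho^*)^\perp$. We call the equilibrium *regular* if some equilibrium commodity flow is strictly complementary and $\nabla t(v^*)$ is positive definite on $K$. Strict complementarity makes $K$ a subspace. For one OD pair, it is the space of circulations on the links with positive flow. The following is a special case of Theorems 1 and 2 of Patriksson and Rockafellar (2003).

**Theorem 1 (Linearization).** *At a regular equilibrium, $v(\cdot)$ is differentiable. Its derivative in the direction $\rho'$ is the minimizer of*

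$$\tfrac12\sum_a t_a'(v_a^*)x_a^2+(\rho')^{\mathrm T}x,\qquad x\in K. \tag{2}$$

In general $v(\cdot)$ is semialgebraic, so the limit

$$v_a'(0;\rho')=\lim_{h\downarrow0}\frac{v_a(h\rho')-v_a(0)}{h}$$

exists in $[-\infty,\infty]$. We compare two decision problems.

*Sensitivity.* Given a network as above, a link $a$, a rational direction $\rho'$ and a rational number $\tau$, decide whether $v_a'(0;\rho')>\tau$.

*PosSLP.* A program starts from $\nu_0=1$ and defines each of $\nu_1,\dots,\nu_s$ as the sum, difference or product of two earlier values. Decide whether $\nu_s>0$.

An *arithmetic algorithm* may add, subtract, multiply, divide and compare rational numbers at unit cost, whatever their length. It has no rounding operation. We use three known facts.

**(F1)** A decision problem has a polynomial arithmetic algorithm if and only if it is solvable in ordinary polynomial time with a PosSLP oracle (Allender et al. 2009).

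**(F2)** Suppose that a polytope is defined by integer inequalities of polynomial bit length and has a polynomial-time separation algorithm. Then a polynomial arithmetic algorithm finds a vertex minimizing any given linear objective, or reports that the polytope is empty. The number of operations does not depend on the objective.

Indeed, Frank and Tardos (1987) replace the objective by an integer vector of polynomial length that orders the vertices in the same way. Their procedure only needs to round numbers in $[-1,1]$ to polynomially many binary places, which bisection accomplishes. The ellipsoid method then applies (Grötschel et al. 1988, Chapter 6).

**(F3)** Consider prenex formulas over the reals with a fixed number of quantifier blocks, integer coefficients, and exponents written in unary. There is a polynomial $P$ with the following property. If a formula of length $\ell$ defines a subset of $\Re$ containing some interval $(0,h_0)$, $h_0>0$, then this subset contains $(0,2^{-2^{P(\ell)}}]$.

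This follows from the degree and coefficient bounds for quantifier elimination in Basu et al. (1996), together with Cauchy's bound on nonzero roots.

## 2. High-Precision Solution of Separable Problems

Consider the problem

$$\text{minimize }\sum_j G_j(x_j)\quad\text{subject to }Ax=b,\ x\ge0. \tag{3}$$

The matrix $A$ has entries $0,\pm1$, with $n$ columns and at most $n$ rows. Each $g_j=G_j'$ is a nonconstant polynomial of degree at most $p$ with nonnegative coefficients. We assume that (3) is feasible and that a positive bound $U\ge\|x^*\|$ on its solution is given. Our aim is to compute exponentially many digits of $x^*$ with polynomially many operations.

**Lemma 2 (Proximity).** *If $y\in\operatorname{range}A^{\mathrm T}$ and $y_jz_j>0$ whenever $z_j\ne0$, then $\|z\|\le n!\,\|Az\|$. The same holds for every column submatrix of $A$.*

**Proof.** Consider the polyhedron of vectors $u$ with $Au=Az$, $u_jz_j\ge0$ for all $j$, and $u_j=0$ whenever $z_j=0$. A nonzero recession direction $u$ would satisfy both $y^{\mathrm T}u=0$ and $y^{\mathrm T}u>0$. The polyhedron is therefore bounded, and $z$ is a convex combination of its vertices. By Cramer's rule, each vertex has norm at most $n!\,\|Az\|$. □

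For a box $B\subseteq\Re^n_+$, call $x\in B$ *$B$-optimal* if $g(x)+N_B(x)$ meets $\operatorname{range}A^{\mathrm T}$. The solution $x^*$ is $B$-optimal for every such box that contains it. Since each $g_j$ is strictly increasing, Lemma 2 gives

$$\|x-\tilde x\|\le n!\,\|Ax-A\tilde x\|\qquad\text{for $B$-optimal }x,\tilde x. \tag{4}$$

**Lemma 3 (Refinement).** *Given $x\in\Re^n$, $\delta>0$ and an integer $H\ge2$, an arithmetic algorithm with $\operatorname{poly}(n,p,\log H)$ operations either reports failure or returns $x'$ with $\|x'-x^*\|\le\delta/H$. It does not fail if $\|x-x^*\|\le\delta$.*

**Proof.** Put

$$M_0=1+(n+2)n!,\quad Q=HM_0,\quad h=\delta/Q,\quad l_j=\max\{0,x_j-2\delta\},$$

and let $B=l+[0,4\delta]^n$ and $r=(b-Al)/h$. Report failure if $\|r\|>4nQ$. Otherwise, find by bisection an integer vector $\hat r$ with $\|\hat r-r\|\le1$.

Let $\hat G_j$ be the piecewise linear interpolant, at the integers, of $\xi\mapsto G_j(l_j+h\xi)/h$. Consider the problem

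$$\text{minimize }\sum_j\hat G_j(\xi_j)\quad\text{subject to }\xi\in[0,4Q]^n,\ \|A\xi-\hat r\|\le1. \tag{5}$$

Up to a constant, $\hat G_j=\sum_{i=1}^{p+1}c_{ji}\phi_i$, where $c_{ji}\ge0$ and $\phi_i$ interpolates $\xi^i$. Introducing variables with $\phi_i(\xi_j)\le s_{ji}\le(4Q)^i$ turns (5) into the minimization of $\sum c_{ji}s_{ji}$ over a polytope. Its inequalities have polynomial bit length, and separation only requires the linear piece of $\phi_i$ at $\xi_j$. Thus (F2) solves (5).

Report failure if (5) is infeasible. Otherwise let $\xi$ be the solution found, and put $x'=l+h\xi$. Return $x'$ if

$$\xi_j<4Q-1\ \text{ for all }j,\qquad \xi_j>1\ \text{ whenever }l_j>0, \tag{6}$$

and report failure if not.

By optimality in (5), there is $y\in\operatorname{range}A^{\mathrm T}$ such that $y_j$ is a subgradient at $\xi_j$ of $\hat G_j$ restricted to $[0,4Q]$. The slope of $\hat G_j$ on $[i,i+1]$ is a value of $g_j$ on $l_j+h[i,i+1]$. By the intermediate value theorem, there is $x''\in B$ with $\|x''-x'\|\le h$ and $y\in g(x'')+N_B(x'')$. In particular, $\|Ax''-b\|\le(n+2)h$.

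If (6) holds, then $N_B(x'')=N_{\Re^n_+}(x'')$. Applying (4) to the orthant gives $\|x'-x^*\|\le M_0h=\delta/H$. Every returned point is therefore correct.

Suppose now that $\|x-x^*\|\le\delta$. Then $l_j\le x_j^*\le l_j+3\delta$, and $x_j^*\ge l_j+\delta$ whenever $l_j>0$. Hence the test on $r$ is passed, and $(x^*-l)/h$ is feasible in (5). Applying (4) to $B$ gives $\|x'-x^*\|\le\delta/2$, which implies (6). □

**Theorem 4 (Doubly Exponential Accuracy).** *Given $k\ge1$, an arithmetic algorithm with $\operatorname{poly}(n,p,k)$ operations finds a point within $\eta=2^{-2^k}U$ of the solution of (3).*

**Proof.** Put $M=8pn^2n!$ and $\Gamma=8M^2$. We maintain $x$ and $\delta\le U$ with $\|x-x^*\|\le\delta$, starting from $x=0$ and $\delta=U$. Call an index $j$ *revealed* if $x_j^*\ge2\Gamma^{n+1}\delta$. We describe a phase that either finishes or decreases $\delta$ enough to reveal a new index. At most $n+1$ phases are then needed.

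*Step 1: find a gap.* One of the intervals $[\Gamma^i\delta,\Gamma^{i+1}\delta)$, $0\le i\le n$, contains no coordinate of $x$. Write it as $[\sigma,\Gamma\sigma)$, and put

$$R=\{j\mid x_j\ge\Gamma\sigma\},\qquad \omega=\max_{j\notin R}x_j^*,$$

with an empty maximum equal to zero. The number $\omega$ is used only in the analysis. Every revealed index lies in $R$. Moreover, $\omega\le2\sigma$, and $x_j^*\ge(\Gamma-1)\sigma$ for $j\in R$.

*Step 2: apply Newton's method on $R$.* Let $\bar b$ be the orthogonal projection of $b$ onto $\operatorname{range}A_R$. Given $u$ with $u_R>0$, define $u^+$ to be zero outside $R$ and to satisfy

$$A_Ru_R^+=\bar b,\qquad \big(g_j(u_j)+g_j'(u_j)(u_j^+-u_j)\big)_{j\in R}\in\operatorname{range}A_R^{\mathrm T}.$$

Because $g_j'(u_j)>0$, this linear system determines $u^+$ uniquely.

Suppose that $e=\|u-x^*\|\le4M\sigma$. For $j\in R$ we then have $u_j\ge\Gamma\sigma/2\ge pe$. The coefficients of $g_j$ are nonnegative, so on $[0,u_j+e]$,

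$$0\le g_j''\le(1+1/p)^p g_j''(u_j)\le3p\,g_j'(u_j)/u_j.$$

Define $\tilde u_j$ by $g_j(u_j)+g_j'(u_j)(\tilde u_j-u_j)=g_j(x_j^*)$. Taylor's theorem gives

$$|\tilde u_j-x_j^*|\le4pe^2/(\Gamma\sigma).$$

Since $x_R^*>0$, the vector $(g_j(x_j^*))_{j\in R}$ lies in $\operatorname{range}A_R^{\mathrm T}$. Lemma 2 therefore applies to $u_R^+-\tilde u$. The vector $\bar b-A_Rx_R^*$ is the orthogonal projection of $b-A_Rx_R^*$, so its norm is at most $n^2\omega$. Combining these estimates,

$$\|u^+-x^*\|\le M\Big(\omega+\frac{e^2}{\Gamma\sigma}\Big)\le\max\Big\{2M\omega,\frac{e^2}{4M\sigma}\Big\}.$$

Start from $u=x$. By induction, the error after $i$ iterations is at most $\max\{2M\omega,2^{1-2^i}\sigma\}$, and in particular remains at most $4M\sigma$. After $O(k+\log(n\log\Gamma))$ iterations we obtain $\hat x$ with

$$\|\hat x-x^*\|\le\max\{2M\omega,\eta\}. \tag{7}$$

*Step 3: locate the next scale.* Let $\delta_i=2^i\eta$ for $0\le i\le i_{\max}$, where $i_{\max}=2^k+O(n\log\Gamma)$ is chosen so that $\delta_{i_{\max}}\ge4M\Gamma^nU$. Any one of these numbers can be computed in polynomially many operations by repeated squaring.

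Consider Lemma 3 applied to $(\hat x,\delta_i)$ with $H=8M\Gamma^{n+1}$. It succeeds for $i=i_{\max}$. If it succeeds for $i=0$, we are done. Otherwise, bisection on $i$ finds a failure at some $i-1$ and a success at $i$, using polynomially many calls. This does not require success to be monotone in $i$.

The failure implies $\|\hat x-x^*\|>\delta_i/2\ge\eta$, so $\delta_i<4M\omega$ by (7). The success supplies a new point $x$ with the error bound

$$\delta^+=\delta_i/H<\omega/(2\Gamma^{n+1}).$$

An index outside $R$ attaining $\omega$ was not revealed before, and it is revealed now. In particular, $\delta^+<\delta$. □

## 3. Layered Traffic Networks

Fix an integer $p\ge2$, and put $\kappa=(p-1)/2$. In this section and in the lower bounds of §4, all constants, including those in $O(\cdot)$, depend only on $p$. The rational number $\varepsilon>0$ will be chosen sufficiently small, also depending only on $p$.

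For $r\in\{1,\frac32,2,\frac94,3\}$, a link of *type $r$* has the BPR cost

$$t^{[r]}(v)=2-\frac rp+\frac{v^p}{p\,r^{p-1}}.$$

For $|x|\le1$,

$$t^{[r]}(r+x)=2+x+q_r(x),\qquad q_r(x)=\frac{\kappa x^2}{r}+O(|x|^3). \tag{8}$$

At their reference flows $r$, all types thus have the same cost and the same slope. The computation will be encoded in their curvatures.

Let $I$ be an index set whose size $m$ is divisible by 3, and let $I_1\subset I$ have size $m/3$. Put $\chi_i=2$ for $i\in I_1$ and $\chi_i=-1$ otherwise.

A *layered network* has an origin, $L\ge1$ layers of nodes indexed by $I$, and a destination. For $0\le j\le L$, *block $j$* contains one link for each $(i,k)\in I\times I$, from node $i$ of layer $j$ to node $k$ of layer $j+1$. Every node of layer $0$ is understood to be the origin, and every node of layer $L+1$ the destination.

The link types form arrays $r^j=(r^j_{ik})$ in which every row and every column has average 2. Blocks $0$ and $L$ use only type 2. The demand is $2m^2$, so $r$ is itself a feasible flow. Finally, we lower by $\varepsilon$ the free-flow time of the links of block $0$ with $k\in I_1$.

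For an $I\times I$ array $e$, let $\bar e$ be its mean. Let $\operatorname{row}(e)$ and $\operatorname{col}(e)$ be the vectors of row and column averages, each with $\bar e$ subtracted, and put

$$\operatorname{res}(e)_{ik}=e_{ik}-\operatorname{row}(e)_i-\operatorname{col}(e)_k-\bar e.$$

These three operators have norms at most 2, 2 and 4. We associate with block $j$ the quadratic mapping

$$\Phi_j(z)=-\frac\kappa2\operatorname{col}\big((z_i^2/r^j_{ik})_{i,k}\big).$$

The next lemma shows that a block transmits no linear term of a disturbance, and that $\Phi_j$ is the leading term that it does transmit.

**Lemma 5 (Transmission).** *The equilibrium flow of a layered network is within $16\varepsilon$ of $r$, and all routes have equal cost. There are vectors $z^1,\dots,z^L\in\Re^I$ such that*

$$z^1=\frac\varepsilon6\chi+O(\varepsilon^2),\qquad z^{j+1}=\Phi_j(z^j)+O(\|z^j\|^3)\quad(1\le j<L). \tag{9}$$

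*All links from node $i$ of layer $L$ to the destination have the same cost $2+\Delta_i$, where $\Delta_i=O(\varepsilon)$ and*

$$\Delta_i=z_i^L+O(\|z^L\|^2). \tag{10}$$

**Proof.** Given deviations $x^j_{ik}$ from the reference flow, let $e^j_{ik}=q_{r^j_{ik}}(x^j_{ik})$, with $\varepsilon$ subtracted if $j=0$ and $k\in I_1$. The link costs are then $2+x^j_{ik}+e^j_{ik}$. Define $z^0=-\operatorname{row}(e^0)$, $z^{L+1}=-\operatorname{col}(e^L)$, and

$$z^j=-\tfrac12\big(\operatorname{col}(e^{j-1})+\operatorname{row}(e^j)\big),\qquad1\le j\le L. \tag{11}$$

Consider the fixed point equations

$$x^j_{ik}=z_i^j+z_k^{j+1}-\operatorname{res}(e^j)_{ik},\qquad0\le j\le L. \tag{12}$$

Their right side has norm at most $8\|e\|$. If $\|x\|\le16\varepsilon$, then $\|e\|\le\varepsilon+O(\varepsilon^2)\le2\varepsilon$. Brouwer's theorem therefore gives a solution with $\|x\|\le16\varepsilon$.

By (12), the array $x^j$ has mean zero, row averages $z^j$ and column averages $z^{j+1}$. Hence $r+x$ is a positive feasible flow. Put $\pi^0=\pi^{L+1}=0$ and $\pi^j=\frac12(\operatorname{col}(e^{j-1})-\operatorname{row}(e^j))$ for $1\le j\le L$. Then

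$$x^j_{ik}+e^j_{ik}=\bar e^{\,j}+\pi_k^{j+1}-\pi_i^j.$$

All routes consequently have equal cost, and $r+x$ is the equilibrium. The formula for $z^1$ follows from (11).

For $j\ge1$, let $X_j=\max_{j'\ge j}\|x^{j'}\|$, with $X_{L+1}=0$. By (8), $e^{j'}=O(X_j^2)$ for all $j'\ge j$. The definitions of the vectors $z$ and (12) now give

$$X_{j+1}=O(X_j^2),\qquad x^j_{ik}=z_i^j+O(X_j^2).$$

Thus $X_j\le\|z^j\|+O(X_j^2)$. Since $X_j\le16\varepsilon$, it follows that $X_j\le2\|z^j\|$. Using (8) once more,

$$e^j_{ik}=\kappa(z_i^j)^2/r^j_{ik}+O(\|z^j\|^3),$$

and $e^{j+1}=O(\|z^j\|^4)$ if $j<L$. Substitution in (11) proves (9). Finally, $\Delta_i=x^L_{ik}+e^L_{ik}$, which proves (10). □

A *squaring block* has $r_{ik}=3$ if both indices lie in $I_1$, $r_{ik}=\frac32$ if exactly one does, and $r_{ik}=\frac94$ if neither does. Its row and column averages equal 2. A chain of these blocks produces a very small signal with an accurately known direction.

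**Lemma 6 (Repeated Squaring).** *If $1\le J\le L$ and blocks $1,\dots,J-1$ are squaring blocks, then $z^J=\lambda(\chi+\theta)$, where*

$$0<\lambda\le\min\{\varepsilon,\tfrac13\,2^{-2^J}\},\qquad\|\theta\|\le2^{-2^{J-1}}.$$

**Proof.** For a squaring block, $\Phi_j(z)$ has mean zero and is constant on $I_1$ and on its complement. Hence $\Phi_j(z)=\varphi(z)\chi$ for a quadratic form $\varphi$.

At $z=\chi$, the column averages of $z_i^2/r_{ik}$ are $\frac89$ on $I_1$ and $\frac89+\frac8{27}$ elsewhere. Therefore $\varphi(\chi)=c_0:=4\kappa/81>0$. Since $\Phi_j$ is defined by averages, there is a constant $\theta_0\in(0,\frac14]$, independent of $m$, such that

$$c_0/2\le\varphi(\chi+\theta)\le2c_0\qquad\text{whenever }\|\theta\|\le\theta_0.$$

Put $\lambda_1=\varepsilon/6$ and $\lambda_{j+1}=\varphi(z^j)$, and write $z^j=\lambda_j(\chi+\theta^j)$. By (9), there is a constant $c_1\ge3$ such that $\|\theta^1\|\le c_1\lambda_1$ and, as long as $\|\theta^j\|\le\theta_0$,

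$$0<\lambda_{j+1}\le c_1\lambda_j^2,\qquad\|\theta^{j+1}\|\le c_1\lambda_j.$$

Choose $\varepsilon$ so that $c_1\lambda_1\le\theta_0$. Induction gives $\|\theta^j\|\le\theta_0$ and $c_1\lambda_j\le(c_1\lambda_1)^{2^{j-1}}\le2^{-2^j}$ for all $j\le J$. The stated bounds follow. □

We next put a program into a form that blocks can evaluate. For a vector $y$, let $y^{\circ2}$ denote its componentwise square.

**Lemma 7 (Normal Form).** *From a program $\nu_0,\dots,\nu_s$ one can construct in polynomial time matrices $W^0,\dots,W^s\in\{0,\pm1\}^{n\times n}$, where $n=12(s+1)^2$, with zero row sums and the following property. Let $y^0$ have its first $n/3$ entries equal to 2 and the others equal to 1, and let $y^{j+1}=W^j(y^j)^{\circ2}$. Then $y^{s+1}_1$ is a positive multiple of $\nu_s$.*

**Proof.** Put $\gamma_0=3$, $\gamma_{j+1}=4\gamma_j^2$, and

$$f^j=\gamma_j(\nu_0,\dots,\nu_j,0,\dots,0)\in\mathbb Z^{s+1}.$$

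We arrange that $y^{j+1}$ lists six copies of each expression $f_i^j+f_k^j$ and $f_i^j-f_k^j$, $0\le i,k\le s$, beginning with $f_s^j+f_s^j$.

The entries required in $y^1$ are $0$, $\pm3$ and $6$. Each is a sum of at most two terms $\pm(2^2-1^2)$, which can be formed from distinct entries of $y^0$. This defines $W^0$.

For $i\ne j+1$ we have $f_i^{j+1}=4f_0^jf_i^j$. According to the instruction defining $\nu_{j+1}$, the remaining entry has the form $4f_i^jf_k^j$ or $4f_0^jf_i^j\pm4f_0^jf_k^j$. Every entry of $y^{j+2}$ is therefore a signed sum of at most four terms

$$4f_i^jf_k^j=(f_i^j+f_k^j)^2-(f_i^j-f_k^j)^2.$$

Using a different copy for each term gives a row of $W^{j+1}$ with entries $0,\pm1$ and sum zero. □

**Lemma 8 (Simulation).** *From a program with $\nu_s\ne0$ one can construct in polynomial time a layered network and a node $i$ of its last layer such that $\Delta_i$ has the sign of $\nu_s$.*

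**Proof.** Apply Lemma 7 and put $\ell=s+1$. Let $I=\{1,\dots,n\}\times\{\pm1\}$, so that $m=2n$, and let $I_1$ consist of the pairs $(\alpha,\sigma)$ with $\alpha\le n/3$. Take $L=J+\ell$, with $J$ chosen below.

Blocks $1,\dots,J-1$ are squaring blocks. For $0\le j<\ell$, block $J+j$ has types $2+b^j_{ik}$, where, for $i=(\alpha,\sigma)$ and $k=(\beta,\sigma')$,

$$b^j_{ik}=\begin{cases}\sigma'W^j_{\beta\alpha},&W^j_{\beta\alpha}\ne0,\\ \sigma\sigma',&W^j_{\beta\alpha}=0.\end{cases}$$

Summing over $\sigma'$ gives zero, and summing over $\sigma$ gives $2\sigma'W^j_{\beta\alpha}$. Since $W^j$ has zero row sums, all row and column sums of $b^j$ vanish, as a layered network requires.

For $b=\pm1$ we have $1/(2+b)=(2-b)/3$. Consequently,

$$\Phi_{J+j}=\frac{\kappa}{3m}\Psi_j,\qquad\text{where }\Psi_j(z)_k=\tfrac12\sum_i b^j_{ik}z_i^2.$$

Put $\hat y^0=\chi$, and $\hat y^j_{(\alpha,\sigma)}=\sigma y^j_\alpha$ for $j\ge1$. Then $\Psi_j(\hat y^j)=\hat y^{j+1}$ holds exactly.

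It remains to bound the errors. With $\lambda$ from Lemma 6, define

$$\mu_0=\lambda,\qquad\mu_{j+1}=\frac{\kappa}{3m}\mu_j^2,\qquad\omega_j=\|z^{J+j}/\mu_j-\hat y^j\|,\qquad\xi=2^{-2^{J-1}}.$$

For small $\varepsilon$ we have $0<\mu_j\le\lambda\le\xi$, and $\omega_0\le\xi$. Let $Y=m^{2^\ell}$. Since $n\|y^0\|=m$ and $n\|y^{j+1}\|\le(n\|y^j\|)^2$, we have $\|y^j\|+1\le Y$ for all $j\le\ell$.

As long as $\omega_j\le1$, (9) gives

$$\omega_{j+1}\le mY\omega_j+O(mY^3\xi)\le Z\max\{\omega_j,\xi\},\qquad Z=c_2mY^3,$$

for a sufficiently large constant $c_2$. Choose $J$ so that $Z^\ell\xi\le\frac14$. Because $\log Z=O(2^\ell\log m)$, a value $J=O(\ell+\log m)$ suffices, and the network has polynomial size.

By induction, $\omega_j\le Z^j\xi$ for all $j\le\ell$. For $i=(1,+1)$, (10) now yields

$$|\Delta_i/\mu_\ell-y_1^\ell|\le\omega_\ell+O(\xi Y^2)\le2Z^\ell\xi\le\tfrac12.$$

The number $y_1^\ell$ is a nonzero integer with the sign of $\nu_s$, so $\Delta_i$ has that sign as well. □

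## 4. The Complexity of Traffic Equilibrium Sensitivity

### 4.1. The Critical Cone

The quantity $\Delta_i$ is extremely small, but its sign can decide the dimension of the critical cone. Add to a layered network a *probe link* $a_0$ from node $i$ of the last layer to the destination, with cost $2+v^p/p$. Write $\Delta=\Delta_i$ for the value in the network without the probe.

**Lemma 9 (Probe).** *Let the probe carry a toll $\rho_0\ge0$ with $\rho_0\ne\Delta$, and let all other tolls be zero. Then the equilibrium is regular, and*

$$\frac{\partial v_{a_0}}{\partial\rho_{a_0}}=0\ \text{ if }\rho_0>\Delta,\qquad\frac{\partial v_{a_0}}{\partial\rho_{a_0}}\le-1\ \text{ if }\rho_0<\Delta.$$

**Proof.** Let $\bar v$ be the flow of Lemma 5, extended by zero on the probe. If $\rho_0>\Delta$, then $\bar v$ is still the equilibrium. The probe has positive reduced cost, and every other link has positive flow and positive slope. The equilibrium is thus regular, and $x_{a_0}=0$ on $K$.

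Suppose that $\rho_0<\Delta$, and let $v$ be the equilibrium. At $\bar v$, the routes through the probe cost $\Delta-\rho_0$ less than the others. Together with the variational inequality for $v$, this gives

$$\frac{\|v-\bar v\|^{p+1}}{p\,3^{p-1}}\le(t(v)-t(\bar v))^{\mathrm T}(v-\bar v)\le(\Delta-\rho_0)v_{a_0}\le\Delta\|v-\bar v\|.$$

The first inequality uses $|u^p-\tilde u^p|\ge|u-\tilde u|^p$ for $u,\tilde u\ge0$. Since $\bar v$ is not an equilibrium, $v\ne\bar v$, and so $v_{a_0}>0$. Moreover, $\|v-\bar v\|=O(\varepsilon^{1/p})$.

For small $\varepsilon$, all flows are therefore positive, the slope of the probe lies in $(0,\frac13]$, and all other slopes lie in $(0,2]$. The equilibrium is regular, and $K$ is the space of all circulations. By (2), the derivative equals $-1/\Omega$, where

$$\Omega=\min\Big\{\sum_a t_a'(v_a)x_a^2\;\Big|\;x\in K,\ x_{a_0}=1\Big\}>0.$$

Take $x=1$ on the probe and $x=-1/m$ on each of the $m$ links parallel to it. This shows that $\Omega\le\frac13+\frac2m\le1$. □

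### 4.2. Lower and Upper Bounds

**Theorem 10 (Lower Bound).** *For each integer $p\ge2$ there are seven functions $\alpha+\beta v^p$, with positive rational coefficients, for which the following holds. Every PosSLP instance can be transformed in polynomial time into an acyclic network with one OD pair, a fixed integer demand, costs from this list, and a link $a_0$, such that:*

(a) *the equilibrium at $\rho=0$ is regular;*

(b) *$\partial v_{a_0}/\partial\rho_{a_0}\le-1$ at $\rho=0$ if the program's value is positive;*

(c) *$\partial v_{a_0}/\partial\rho_{a_0}=0$ at $\rho=0$ otherwise.*

*In particular, approximating this derivative within $1/3$ is PosSLP-hard.*

**Proof.** Append two instructions that replace the value $\nu$ by $2\nu-1$. The new value is nonzero, and it is positive exactly when $\nu$ is. Apply Lemma 8, and then Lemma 9 with $\rho_0=0$. The costs used are the five types, the modified type 2 in block 0, and the cost of the probe. □

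**Theorem 11 (Equivalence).** *For the networks of §1, with any number of OD pairs and no regularity assumption, Sensitivity is solvable in polynomial time with a PosSLP oracle. The two problems are therefore equivalent under polynomial-time Turing reductions. The equivalence persists if costs are restricted to BPR functions with any fixed integer exponent $p\ge2$.*

**Proof.** Hardness follows from Theorem 10, with $\rho'$ the negative unit vector of $a_0$ and $\tau=\frac12$. By (F1), it remains to give a polynomial arithmetic algorithm.

We first approximate $v(\rho)$, for tolls that leave all costs at zero flow positive. Use the $n$ variables $(v,w)$ and the constraints defining $F$, with redundant rows deleted. Give $v_a$ the marginal cost $t_a(v_a)+\rho_a$, and give each commodity flow $w_{ak}$ the marginal cost $\mu w_{ak}$, where $\mu>0$. This is an instance of (3). Denote its solution by $(v^\mu,w^\mu)$.

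Positive costs exclude cyclic commodity flows, both in this problem and in (1). The total demand $U$ thus bounds all variables in both. Adding the two variational inequalities gives

$$(t(v^\mu)-t(v(\rho)))^{\mathrm T}(v^\mu-v(\rho))\le\mu nU^2.$$

Let $c$ be the least positive coefficient of the costs $t_a$, and $p$ their largest degree. The term of link $a$ on the left is at least $c|v_a^\mu-v_a(\rho)|^{i+1}$ for some $1\le i\le p$. For $0<\eta\le1$, the choice $\mu=c\eta^{p+1}/(nU^2)$ therefore gives $\|v^\mu-v(\rho)\|\le\eta$. By Theorem 4, we can compute $v(\rho)$ within $2^{-2^k}$ using a number of operations polynomial in $k$ and the size of the network data.

Now put $D(h)=(v_a(h\rho')-v_a(0))/h$ for $h>0$. The optimality conditions describe the graph of $D$ by an existential formula of polynomial length. Consider the set

$$\{\gamma>0\mid\exists h_0>0\ \forall h\in(0,h_0):D(h)>\tau+2\gamma\}.$$

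If $v_a'(0;\rho')>\tau$, this set contains all sufficiently small $\gamma>0$. By (F3), it then contains $\gamma=2^{-2^{k_1}}$, where $k_1$ is a fixed polynomial in the input size.

Fix this $\gamma$. It can be defined inside a formula by $k_1$ squarings. A second application of (F3), now in the variable $h$, gives a polynomially bounded $k_2$ such that $h=2^{-2^{k_2}}$ satisfies

$$v_a'(0;\rho')>\tau\ \Longrightarrow\ D(h)>\tau+2\gamma,\qquad v_a'(0;\rho')\le\tau\ \Longrightarrow\ D(h)<\tau+\gamma.$$

We take $k_2$ large enough that the tolls $h\rho'$ leave all costs positive. Compute $v(0)$ and $v(h\rho')$ within $\gamma h/8$, and compare the resulting difference quotient with $\tau+3\gamma/2$. □

The linearization approach goes back to Qiu and Magnanti (1989). Following Patriksson and Rockafellar (2003), it was developed by Patriksson (2004; see also Robinson 2006), Josefsson and Patriksson (2007), Lu (2008) and Cominetti et al. (2023). These papers concern the existence and form of derivatives at a given exact equilibrium. On the computational side, Klimm and Warode (2022) treat piecewise linear link costs and show that the equilibrium can have exponentially many breakpoints. We know of no earlier classification of the complexity of the derivative for BPR costs.

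PosSLP-hardness was known for semidefinite feasibility (Tarasov and Vyalyi 2008) and for approximating an exact Nash equilibrium (Etessami and Yannakakis 2010). Scaling a circuit by a number obtained through repeated squaring is a device from that literature. The new element in Theorem 10 is a realization by a single flow with separable increasing costs, in which every link feeds back on the others. The cancellation in Lemma 5 is a multiterminal version of the balanced Wheatstone bridge.

Newton's method was used to obtain PosSLP upper bounds by Allender et al. (2009) and Etessami et al. (2017). The revealing of variables in Theorem 4 follows Tardos (1986) and, more closely, the trial solutions of Végh (2016), whose algorithm is strongly polynomial for single-commodity flows with separable convex quadratic objectives. Lemma 2 is a standard proximity argument (compare Cook et al. 1986). Refinement by piecewise linear approximation is due to Hochbaum and Shanthikumar (1990), whose bound is polynomial in the number of digits and in the largest subdeterminant. Both quantities may be exponential in Theorem 4, which in exchange is confined to polynomial costs with nonnegative coefficients.

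### 4.3. An Illustrative Example

Squaring blocks alone give a lower bound that does not depend on any complexity assumption. Take three nodes in each layer, with $I_1=\{1\}$ and demand 18. Let every interior block have the types

$$\begin{pmatrix}3&3/2&3/2\\3/2&9/4&9/4\\3/2&9/4&9/4\end{pmatrix},$$

and attach the probe to node 1 of the last layer.

**Theorem 12 (Range of the Linearization).** *For every integer $p\ge2$ and every $L\ge1$, this network has $9L+10$ links and costs from the list in Theorem 10. There is a number $0<\Delta\le2^{-2^L}$ such that the equilibrium is regular at every probe toll $\rho_0\ge0$ other than $\Delta$. The derivative of the probe flow with respect to its toll is at most $-1$ on $[0,\Delta)$, and is zero on $(\Delta,\infty)$.*

**Proof.** There are $L+1$ blocks of nine links, and the probe. Lemma 6 with $J=L$, together with (10), gives $\Delta=\lambda(2+\theta_1+O(\varepsilon))$, where $|\theta_1|\le\frac12$. For small $\varepsilon$, it follows that $\lambda\le\Delta\le3\lambda\le2^{-2^L}$. Now apply Lemma 9. □

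For $L=10$, the network has 100 links and $\Delta<10^{-308}$. At zero toll, the flow $\bar v$ of Lemma 9 uses only routes whose costs are within $\Delta$ of the minimum. It would pass any customary stopping test. Yet the linearized problem on its used links returns the derivative $0$, while the true value is at most $-1$.

The doubly exponential scale cannot be replaced by a triply exponential one. By (F3), a finite directional derivative is within $1/3$ of its difference quotient for all steps up to $2^{-2^k}$, with $k$ polynomial in the input size.

## 5. Final Remarks

For fixed demands and BPR costs, toll sensitivities are computable in polynomial time when $p=1$, and the problem is equivalent to PosSLP for every fixed integer $p\ge2$. The lower bound concerns the derivative at a specified parameter value. Difference quotients with steps of polynomial bit length can still be approximated in polynomial time, so methods that only need sensitivities averaged over such steps are unaffected.

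The construction uses fixed demand, since a change in total flow would disturb the balance of the blocks. It also uses dense, nonplanar layers. We have not determined whether Theorem 10 extends to strictly decreasing demand functions or to planar networks.
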